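\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Compression of ReLU Networks\\ by Deep ReLU CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many parameters a two-dimensional deep ReLU convolutional neural network (CNN) needs in order to reproduce an arbitrary ReLU network on $d\times d$ images.
Every network of depth $\Delta$ with at most $S\ge d^2$ weights, bounded by $M\ge S$, is uniformly approximated within $\eps$ by a CNN with $3\times3$ kernels, a constant number of channels, and
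$O(\min\{S,\sqrt{S\log(M^\Delta/\eps)}\})$ parameters, acting on the image extended by zeros.
When the square root is the smaller term, it is optimal up to a constant factor among such CNNs with bounded weights.
Without extending the image, $\sqrt S+S/d^2$ parameters suffice in $L^2$, up to a power of $\log(M^\Delta/\eps)$.
Consequently, CNNs double every approximation exponent attained by networks of polylogarithmic depth with polynomially bounded weights.
On the unit ball of the ReLU variation space, CNNs on the original grid need about $d/\eps$ parameters for $1/d\le\eps\le1/30$, whereas networks without weight sharing need $d^2/2$ at any depth.
The upper bounds carry over to ResNet, pre-act ResNet, and MgNet.
\end{abstract}

\section{Introduction}\label{sec:intro}
Our aim is to compare the approximation power of deep ReLU convolutional neural networks (CNNs) with that of general deep ReLU networks (DNNs), measured by the number of parameters.
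A CNN is a DNN whose connections are local and whose weights are shared.
The basic question is whether these constraints are a cost or an advantage, and by how much.

Most approximation theorems for CNNs are obtained by converting a given DNN into a CNN.
In one dimension, this is done for one hidden layer in~\cite{zhou2020universality}, for fully connected networks with the help of downsampling in~\cite{zhou2020downsampling}, and for block-sparse networks with few channels in~\cite{oono2019}.
Periodic convolutions with kernels of full size are treated in~\cite{petersen2020}.
For $d\times d$ images and $3\times3$ kernels, He, Li, and Xu~\cite{he2022} represent any one-hidden-layer network with $N$ neurons by a CNN with $O(d^5+Nd^2)$ parameters, and deduce the rate $N^{-\frac12-\frac3{2d^2}}$ on the variation space $\mathscr K_1(\mathbb D)$.
Korobov functions are studied in the same model in~\cite{fang2025}.
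These conversions at best preserve the order of the number of parameters.
As stressed in~\cite{he2022}, they show that CNNs are no worse than DNNs, and leave open whether CNNs are better and what pooling contributes.
Advantages of CNNs have been proved for special targets such as radial functions~\cite{mao2021}, and for the sample complexity of certain learning algorithms~\cite{li2021,wang2023}.
A separate line of work uses bit extraction~\cite{bartlett1998} to show that very deep DNNs double the classical exponents on H\"older, Sobolev, and Besov classes~\cite{yarotsky2018,shen2022,siegel2023}, and memorize $N$ separated points with about $\sqrt N$ parameters~\cite{vardi2022}.
Those constructions use the structure of the target class: any one input needs only a small part of the stored information.
In a general DNN, every weight can affect the value at every input.

We show that a square-root saving is nevertheless available for every DNN, whatever its connectivity, if it is converted into a CNN.
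Let the DNN have depth $\Delta$ and at most $S\ge d^2$ weights, bounded by $M\ge S$, and put $J=\lceil\log(M^\Delta/\eps)\rceil$.
Our main result, Theorem~\ref{thm:main}, approximates it uniformly within $\eps$ by a CNN with a constant number of channels and
\begin{equation}\label{eq:intro}
O\big(\min\{S,\sqrt{SJ}\}\big)
\end{equation}
parameters, where all kernel entries and biases are counted.
This CNN acts on the image extended by zeros to a grid whose side is also of order~\eqref{eq:intro}.
On the original $d\times d$ grid, Theorem~\ref{thm:fixed} gives $O(J^5(\sqrt S+S/d^2))$ parameters in $L^2$.
We then prove that $\sqrt{SJ}$ is the exact order for CNNs with bounded weights whenever $J\le S$.
Unbounded weights, more channels, strides, and pooling can gain at most a logarithmic factor (Theorem~\ref{thm:lower}).

These results turn a DNN rate $S^{-\gamma}$, obtained with polylogarithmic depth and polynomially bounded weights, into the rate $P^{-2\gamma}$ for CNNs with $P$ parameters, up to logarithms.
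For the space $\mathscr K_1(\mathbb D)$ of~\cite{he2022}, they give the optimal exponent $1+3/d^2$.
They also show that, on this same space and on the original grid, CNNs need fewer parameters than DNNs of any depth when the image is large (Theorem~\ref{thm:barron}).
The saving concerns the number of real parameters, and not the number of bits; see Remark~\ref{rem:bits}.

The idea is that $L$ layers can unpack $L^2$ bits from their biases onto an $L\times L$ grid, where the bits act as the weights and wiring of a much larger network.
The difficulty is to run that network in $O(L)$ further layers, although a signal needs $L$ layers to cross the grid just once.
We run all of its layers simultaneously as a convergent iteration, arranged so that the total delay is small along every path that contributes appreciably.
Several ingredients are classical: the Cantor coding of stacks~\cite{siegelmann1995}, three-stage routing~\cite{benes1965,leighton1992}, and programmable circuits~\cite{valiant1976}.
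The iteration is inspired by systolic arrays~\cite{kung1982} and on-line arithmetic~\cite{trivedi1977}.

Section~\ref{sec:decomp} decomposes tables and permutations into convolutional layers.
Section~\ref{sec:compress} proves the two compression theorems, and Section~\ref{sec:lower} the lower bounds.
Approximation rates and residual architectures are the subject of Section~\ref{sec:approx}, and Section~\ref{sec:concl} closes with some open questions.

\section{Decomposition of tables and permutations into convolutional layers}\label{sec:decomp}
This section fixes the CNN model and builds the operations that we need.
Logarithms written $\log$ are in base two.
The constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ are absolute unless stated otherwise.

Let $d\ge2$, $\Omega=[0,1]^{d\times d}$, and $\sigma(t)=\max\{0,t\}$.
On an $m\times m$ grid, with sites $(r,s)$ for $r,s=0:m-1$, the multi-channel convolution with zero padding is
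\begin{equation}
[K\ast X]_{q,r,s}=\sum_p\sum_{u,v=-1}^1[K]_{p,q,u,v}[X]_{p,r+u,s+v},
\end{equation}
where entries outside the grid are zero.
For $m\ge d$, let $E_mx$ be the $m\times m$ array with $x\in\Omega$ in its upper left corner and zeros elsewhere.
We consider the CNN
\begin{equation}\label{eq:cnn}
\begin{cases}
f^\ell(x)=\sigma(K^\ell\ast f^{\ell-1}(x)+b^\ell\bm1),\quad \ell=1:L,\qquad f^0(x)=E_mx,\\[2pt]
\widetilde f(x)=\sum_q a_q[f^L(x)]_{q,0,0},
\end{cases}
\end{equation}
with one scalar bias per channel.
For $m=d$, this is the classic CNN of~\cite{he2022} with its output layer restricted to a single site.
Let $\mathcal C_m(L)$ be the set of functions~\eqref{eq:cnn} with at most $c_0$ channels per layer and all entries of $K^\ell,b^\ell,a$ in $[-4,4]$.
Here $c_0$ is an absolute constant, large enough for the constructions below.
Such a CNN has $O(L)$ parameters, whatever $m$ is.

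We describe CNNs as programs.
A \emph{register} is a channel, and a \emph{mask} is a register with values in $\{0,1\}$.
Registers are nonnegative, so a layer can update one of them and copy the others unchanged.
Every program below uses a bounded number of registers, since auxiliary ones are reused, and has coefficients in $[-4,4]$.
The following operations are available.
\begin{description}
\item[Translations:] $[T_{u,v}X]_{r,s}=[X]_{r-u,s-v}$, with zeros entering from the boundary, takes $\max\{|u|,|v|\}$ layers.
In particular, $\bm1-T_{u,0}\bm1$ is the mask of the first $u$ rows, and similarly for columns.
\item[Pointwise operations:] Each of
\begin{equation}
\begin{gathered}
\kappa(X)=\sigma(X)-\sigma(X-1),\qquad F\cdot X=\sigma(X+F-1),\\
[X=Y]=\sigma\big(1-\sigma(X-Y)-\sigma(Y-X)\big)
\end{gathered}
\end{equation}
takes $O(1)$ layers.
The first is clipping to $[0,1]$.
The second is the pointwise product, valid for a mask $F$ and $0\le X\le1$.
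The third tests equality of integer-valued registers.
\item[Stacks:] The \emph{code} of a binary word $y_1\cdots y_k$ is $Z=\sum_j2y_j3^{-j}\in[0,1]$. Trailing zeros do not change it.
The operation \emph{pop}, given by $y\leftarrow\kappa(3Z-1)$ and $Z\leftarrow3Z-2y$, returns the first letter and removes it.
The operation \emph{push}, given by $Z\leftarrow(Z+2y)/3$, is its inverse.
Both take $O(1)$ layers and act at all sites at once.
Moving $k$ letters to an empty stack, and from there to another empty stack, cuts a word to length $k$ in $O(k)$ layers.
\end{description}

The first lemma produces $km^2$ arbitrary bits with about $\sqrt{km^2}$ parameters when $k\le m^2$.
\begin{lemma}\label{lem:table}
Assign a binary word of length $k$ to each site of the $m\times m$ grid.
The register of their codes can be produced in $O(m\sqrt k+k)$ layers.
In particular, any mask can be produced in $O(m)$ layers.
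\end{lemma}
\begin{proof}
Divide the columns into at most $\lceil\sqrt k\rceil$ bands of width $w=\lceil m/\sqrt k\rceil$, the last possibly narrower.
Fix a band, and let $\theta_r$ be the code of the concatenation, from left to right, of its words in row $r$.
With $F_0$ the mask of row $0$, execute
\begin{equation}
Z\leftarrow T_{1,0}Z+\sigma(F_0+\theta_r-1)\qquad\text{for }r=m-1,\dots,0.
\end{equation}
Row $r$ of $Z$ is now identically $\theta_r$.
Multiply $Z$ by the mask $F_1$ of the band and add the result to a register $A$.
Also add $\sigma(F_1-T_{0,1}F_1)$, which marks the first column of the band, to a register $F$.
The mask of the next band is $T_{0,w}F_1$.
Treating all bands in this way takes $O(m\sqrt k)$ layers.

Starting from $X=0$, repeat $w$ times: set $X\leftarrow X+F\cdot A$, pop $k$ letters from $A$, and set $F\leftarrow T_{0,1}F$.
Each site is selected exactly once, when its own word is at the front of $A$.
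Finally, cut the words in $X$ to length $k$.
This part takes $O(wk)=O(m\sqrt k+k)$ layers.
A mask is obtained by taking $k=1$ and popping once.
\end{proof}

Next we recall the classical three-stage decomposition~\cite{benes1965}.
It rests on K\"onig's theorem: the edges of a bipartite multigraph of maximum degree $n$ can be colored with $n$ colors so that edges with a common endpoint have different colors.
\begin{lemma}\label{lem:factor}
Let $I_1,I_2$ be finite sets, and let $\pi$ be an injection from a subset of $I_1\times I_2$ into $I_1\times I_2$.
There are permutations $\alpha,\beta$ of $I_1\times I_2$, both preserving the first coordinate, such that $\alpha(\pi(i))$ and $\beta(i)$ have the same second coordinate whenever $\pi(i)$ is defined.
In particular, every permutation of $I_1\times I_2$ is a product of three permutations that preserve the first, the second, and the first coordinate, respectively.
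\end{lemma}
\begin{proof}
On two copies of $I_1$, join the first coordinate of $\pi(i)$ to that of $i$.
All degrees are at most $\#I_2$, so the edges can be colored by $I_2$.
Take the color of the edge $i$ as the second coordinate of both $\alpha(\pi(i))$ and $\beta(i)$.
These partial maps are injective on every set $\{i_1\}\times I_2$, and so extend to permutations of it.
If $\pi$ is a permutation, then $\alpha\pi\beta^{-1}$ preserves the second coordinate.
\end{proof}

Now let $m=n\tau$.
Denote by $\Gamma$ the strip formed by the first $\tau$ rows, and divide it into $n$ \emph{blocks} of size $\tau\times\tau$, numbered $0:n-1$ from the left.
For a permutation $\alpha$ of $\Gamma$, define $(\alpha X)(\alpha(i))=X(i)$ for $i\in\Gamma$, and $\alpha X=0$ outside $\Gamma$.
\begin{lemma}\label{lem:block}
Let $n\ge\log(2\tau)$, and let $\alpha$ preserve every block.
After a preparation of $O(m)$ layers, which fills three registers, each application of $X\mapsto\alpha X$ to a register with values in $[0,1]$ takes $O(\tau)$ layers.
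\end{lemma}
\begin{proof}
By Lemma~\ref{lem:factor}, applied in every block, $\alpha$ is a product of three block-preserving permutations, each acting along rows or along columns.
Consider one that acts along rows; columns are treated in the same way.
A site $i\in\Gamma$ must receive $(T_{0,o(i)}X)(i)$ for some $|o(i)|<\tau$.
Let a register $A$ hold $o+\tau$ on $\Gamma$ and zero elsewhere.
The required array is
\begin{equation}
\sum_{|t|<\tau}[A=t+\tau]\cdot T_{0,t}X .
\end{equation}
We accumulate it in two sweeps, $t=0,1,\dots$ and $t=-1,-2,\dots$, each starting from a fresh copy of $X$ and keeping the constant $t+\tau$ in a register.
This takes $O(\tau)$ layers.

To prepare $A$, write its entries with $n$ binary digits.
By Lemma~\ref{lem:table}, produce the mask $F$ whose values at $i+(j\tau,0)$, $j=0:n-1$, are the digits of $A(i)$, most significant first.
Starting from $A=0$, repeat $n$ times the steps $A\leftarrow2A+\bm1_\Gamma\cdot F$ and $F\leftarrow T_{-\tau,0}F$.
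\end{proof}

On a grid that cannot be enlarged, the stacks supply the missing space.
\begin{lemma}\label{lem:boolean}
Consider a Boolean circuit with $G$ nodes (inputs included), depth $H\ge1$, and NOR gates, in which all in-degrees and out-degrees are at most two.
Suppose that its inputs are the letters of $d^2$ words of length $B$, whose codes form a register on the $d\times d$ grid.
Then
\begin{equation}
O\big(H\log G\,(\sqrt G+G/d^2)\big)
\end{equation}
layers suffice to place at the site $(0,0)$ the code of a word that begins with the values of any $B$ prescribed distinct nodes.
\end{lemma}
\begin{proof}
Let $\nu=\lceil\log G\rceil$ and $k=\lceil2^\nu/d^2\rceil\ge B$.
Regard a register of words of length $k$ as a Boolean array of size $k\times d\times d$, and give the position $(t,r,s)$, $t=0:k-1$, the index $td^2+rd+s$.
Put $\omega=d\sqrt k+k\lesssim\sqrt G+G/d^2$.
Three operations on such arrays take $O(\omega)$ layers each.
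A constant array is produced by Lemma~\ref{lem:table}.
A positionwise AND, OR, or NOT is computed by popping the operands $k$ times, pushing the results, and reversing the word obtained.
A translation of the array is a spatial translation followed by pops or pushes of zeros and a cut to length $k$.

Applying Lemma~\ref{lem:factor} recursively with $I_2=\{0,1\}$ writes any permutation of the indices $0:2^\nu-1$ as a product of $2\nu-1$ permutations, each of which changes only one fixed binary digit.
Such a factor adds $0$ or $\pm2^j$ to every index.
Adding a fixed number is one of at most four translations of the array, according to the two carries.
Each factor is therefore an OR of at most nine translations, each combined by AND with a constant array.
Hence any permutation takes $O(\nu\omega)$ layers.

The inputs occupy the indices $0:Bd^2-1$ of an array $Z$.
Assign other indices below $2^\nu$ to the gates, and let $F$ mark them.
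By K\"onig's theorem, the wires split into two classes such that no two wires of a class have the same tail or the same head.
Extend the map from tails to heads in class $e=1,2$ to a permutation $\pi_e$, and let $F_e$ mark the heads.
Starting from $V=Z$, repeat
\begin{equation}
V\leftarrow Z\vee\Big(F\wedge\neg\big((F_1\wedge\pi_1V)\vee(F_2\wedge\pi_2V)\big)\Big).
\end{equation}
After $h$ repetitions, all nodes of depth less than $h$ have their correct values.
We use $H+1$ repetitions, and then one more permutation to bring the prescribed nodes to the positions $(t,0,0)$, $t=0:B-1$.
\end{proof}

\section{Compression theorems for classic CNNs}\label{sec:compress}
We now convert an arbitrary DNN into a CNN of the form~\eqref{eq:cnn}.

A \emph{DNN} is a directed acyclic graph with weighted edges, whose inputs are the $d^2$ pixels and the constant $1$.
Each neuron applies $\sigma$ to the weighted sum of its predecessors, and one output node takes such a sum without $\sigma$.
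Biases thus count as edges, and arbitrary sparsity patterns and skip connections are allowed.
Let $\mathcal N(S,\Delta,M)$ be the set of functions on $\Omega$ computed by DNNs with at most $S$ edges, at most $\Delta$ edges on any path, and weights in $[-M,M]$.
As $S,\Delta,M$ are only upper bounds, we assume throughout that
\begin{equation}\label{eq:J}
M\ge S\ge d^2,\qquad\Delta\ge2,\qquad0<\eps\le\tfrac12,\qquad J=\lceil\log(M^\Delta/\eps)\rceil .
\end{equation}

We begin with a normal form of bounded degree.
\begin{lemma}\label{lem:normal}
For $g\in\mathcal N(S,\Delta,M)$, there is a directed acyclic graph with $G\lesssim S$ nodes, depth $H\lesssim J$, in-degrees and out-degrees at most two, and weights $w_{ij}\in[-1,1]$, with the following properties.
It has $d^2+1$ input nodes, which hold the pixels and the constant $1$.
Every other node has the value $v_i=\kappa(\sum_jw_{ij}v_j)$.
For two nodes $i_+,i_-$,
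\begin{equation}\label{eq:output}
g=4^J(v_{i_+}-v_{i_-})\quad\text{on }\Omega.
\end{equation}
Suppose that the inputs and weights are perturbed by at most $\delta$, and that a further error of at most $\delta$ is made at each node, while values stay in $[0,1]$ and weights in $[-1,1]$.
Then every value changes by at most $2^{H+2}\delta$.
\end{lemma}
\begin{proof}
Discard isolated neurons.
Divide a neuron by $(SM)^h$ if the longest path ending there has $h$ edges, and divide the output by $4^J\ge(SM)^\Delta$.
By the homogeneity of $\sigma$, this gives a DNN with weights of modulus at most $1/S$.
By induction, its neurons take values in $[0,1]$, and the moduli of the terms entering any node add up to at most one.

Distribute each value to its outgoing edges through a balanced binary tree, and give each edge a node that multiplies by the modulus of its weight.
At each neuron, add the terms with positive and with negative weights in two balanced binary trees, and apply $\kappa$ to the difference of the two roots.
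An empty sum is a node without predecessors, of value zero.
At the output, the two roots are $i_\pm$.
Clipping changes none of the partial sums, so~\eqref{eq:output} holds, with $G\lesssim S+d^2$ and $H\lesssim\Delta\log S\le J$.

The largest error $e_h$ at depth at most $h$ satisfies $e_0\le\delta$ and $e_h\le2(e_{h-1}+\delta)+\delta$.
Thus $e_h+3\delta\le2^{h+2}\delta$.
\end{proof}

Our main result is the following.
\begin{theorem}\label{thm:main}
Let $g\in\mathcal N(S,\Delta,M)$, and let $J$ be as in~\eqref{eq:J}.
\begin{enumerate}
\item[(a)] If $J\le S$, there is $\widetilde f\in\mathcal C_m(L)$ such that
\begin{equation}
\sup_{x\in\Omega}|g(x)-\widetilde f(x)|\le\eps,\qquad L\lesssim\sqrt{SJ},\qquad m\lesssim\sqrt{SJ}.
\end{equation}
The numbers $L$ and $m$ depend only on $S$ and $J$.
\item[(b)] In all cases, $g$ equals on $\Omega$ a constant multiple of a function in $\mathcal C_m(L)$ with $L,m\lesssim S$.
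\end{enumerate}
\end{theorem}
\begin{proof}
Take the graph of Lemma~\ref{lem:normal}.
For (a), set $\tau=\lceil\sqrt{S/J}\,\rceil$ and $q=\lceil d/\tau\rceil$, so that $q^2\le4J$.
Let $n=C_1J$, where the absolute integer constant $C_1$ is so large that
\begin{equation}\label{eq:n}
n\ge q^2+\lceil G/\tau^2\rceil,\qquad n\ge H+3J+4,\qquad n\ge\log(2\tau).
\end{equation}
Put $m=n\tau$. Then $d\le m\lesssim\sqrt{SJ}$, and we must use $O(m)$ layers.

\paragraph{Placing the nodes.}
Starting from $X=E_mx$ and $Z=0$, repeat $q$ times
\begin{equation}
Z\leftarrow Z+\bm1_\Gamma\cdot X,\qquad X\leftarrow T_{-\tau,q\tau}X.
\end{equation}
In $O(q^2\tau)=O(m)$ layers, this moves the pixels to distinct sites in the first $q^2$ blocks of $\Gamma$.
Identify the pixel nodes with these sites.
Identify the remaining nodes, in topological order, with the sites of the following blocks, filling one block after another.
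The number $\xi(i)$ of the block that contains $i$ is then nondecreasing along every edge.
Add to $Z$ the mask of the constant node.
Every node now satisfies
\begin{equation}\label{eq:fixedpoint}
v_i=\kappa\Big(Z(i)+\sum_jw_{ij}v_j\Big).
\end{equation}

\paragraph{Placing the edges.}
Using K\"onig's theorem and then the signs of the weights, split the edges into four classes.
In each class, the weights have the same sign, and the map $\pi$ that sends the head of an edge to its tail is well defined and injective.
The following objects are constructed separately for each class.

Regard a site of $\Gamma$ as a pair consisting of a block and a position in that block.
Lemma~\ref{lem:factor} gives block-preserving permutations $\alpha,\beta$ such that
\begin{equation}\label{eq:align}
\beta(i)=\alpha(\pi(i))+(0,\lambda_i\tau),\qquad\lambda_i=\xi(i)-\xi(\pi(i))\in0:n-1,
\end{equation}
for every head $i$.
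Let $F$ be the mask of the sites $\beta(i)+(\lambda_i\tau,0)$.
Choose digits $y_{i,j}\in\{0,1\}$ such that $\sum_{j=0}^{n-1}2^{-j-1}y_{i,j}$ is within $2^{-n}$ of $|w_{i\pi(i)}|$.
Let $W$ be the mask that equals $y_{i,j}$ at $i+(j\tau,0)$ and is zero at all other sites.
By Lemmas~\ref{lem:table} and~\ref{lem:block}, producing $F,W$ and preparing $\alpha,\beta^{-1}$ takes $O(m)$ layers.
This is done only once.

\paragraph{The iteration.}
We use one register $V$, and four registers $A,R,U,Y$ for each class, all initially zero.
A \emph{round} executes, for each class and in this order,
\begin{equation}\label{eq:round}
\begin{aligned}
A&\leftarrow T_{\tau,\tau}A+\alpha V,\\
R&\leftarrow T_{-\tau,0}R+F\cdot A,\\
U&\leftarrow T_{\tau,0}U+\beta^{-1}R,\\
Y&\leftarrow\tfrac12\big(T_{-\tau,0}Y+W\cdot U\big),
\end{aligned}
\end{equation}
and then
\begin{equation}\label{eq:update}
V\leftarrow\bm1_\Gamma\cdot\kappa\Big(Z+\sum_{\text{classes}}\pm Y\Big),
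\end{equation}
with the sign of each class.
Thus $A$ carries values diagonally away from the strip, and $R$ returns each one to the block that needs it.
Then $U$ carries it past the digits of its weight, and $Y$ returns the product by Horner's rule.

All these registers stay in $[0,1]$, so the products with masks are valid.
For $A$ and $U$, the two summands have disjoint supports.
For $R$, each set $\{p+(j\tau,0):j=0:n-1\}$ with $p\in\Gamma$ contains at most one site of $F$.
For $Y$ and $V$, the claim is immediate.
By Lemma~\ref{lem:block}, a round takes $O(\tau)$ layers.

Let a superscript $t$ denote the state after round $t$, with all states zero for $t\le0$.
The first line of~\eqref{eq:round} gives $A^t(p+(j\tau,j\tau))=(\alpha V^{t-1-j})(p)$ for $p\in\Gamma$, whenever the site on the left lies in the grid.
For a head $i$, the second line and~\eqref{eq:align} give
\begin{equation}\label{eq:R}
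R^t(\beta(i))=A^{t-\lambda_i}\big(\beta(i)+(\lambda_i\tau,0)\big)=V^{t-1-2\lambda_i}(\pi(i)).
\end{equation}
The third line gives $U^t(i+(j\tau,0))=R^{t-j}(\beta(i))$, and the fourth then gives
\begin{equation}\label{eq:Y}
Y^t(i)=\sum_{j=0}^{n-1}2^{-j-1}y_{i,j}\,U^{t-j}\big(i+(j\tau,0)\big)
=\sum_{j=0}^{n-1}2^{-j-1}y_{i,j}\,V^{t-1-2\lambda_i-2j}(\pi(i)).
\end{equation}
If $i\in\Gamma$ is not a head in the class, then $Y^t(i)=0$.

\paragraph{Convergence.}
Let $\widetilde v_i$ be the values defined by~\eqref{eq:fixedpoint} with the weights replaced by their $n$-digit approximations.
Let $h(i)$ be the length of the longest path ending at $i$, and let $\rho=2^{-1/4}$.
We claim that
\begin{equation}\label{eq:claim}
|V^t(i)-\widetilde v_i|\le8^{h(i)}\rho^{\,t-2\xi(i)}\qquad\text{for all nodes }i\text{ and all }t\in\mathbb Z.
\end{equation}
For $t\le0$, the left side is at most one and the right side is at least one.
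For $t\ge1$, we use induction on $h(i)$.
If $h(i)=0$, the left side vanishes.
Otherwise $i$ has at most two predecessors, and $\lambda_i+\xi(\pi(i))=\xi(i)$ for each of them.
Since $\kappa$ is $1$-Lipschitz, \eqref{eq:update} and~\eqref{eq:Y} yield
\begin{equation}
|V^t(i)-\widetilde v_i|\le2\sum_{j\ge0}2^{-j-1}\,8^{h(i)-1}\rho^{\,t-1-2j-2\xi(i)}
=\frac{2^{1/4}}{1-2^{-1/2}}\,8^{h(i)-1}\rho^{\,t-2\xi(i)}.
\end{equation}
The fraction is less than $8$, which proves~\eqref{eq:claim}.

Stop after $t=2n+12H+12J+8\lesssim n$ rounds, that is, after $O(m)$ layers.
Then $|V^t(i)-\widetilde v_i|\le2^{-3J-2}$.
Lemma~\ref{lem:normal} and~\eqref{eq:n} give $|\widetilde v_i-v_i|\le2^{-3J-2}$.
Translate two copies of $V$ so that $i_+$ and $i_-$ reach the site $(0,0)$, double both $2J$ times, and output their difference.
By~\eqref{eq:output}, the error is at most $2\cdot4^J\cdot2^{-3J-1}=2^{-J}\le\eps$.
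Appending identity layers makes $L$ independent of $g$, and (a) follows.

\paragraph{Exact representation.}
For (b), use the same placement with $\tau=1$, $q=d$, and $m=n=d^2+G$.
Each block is a single site, so we may write $\xi(i)=i$, and $\alpha,\beta$ are the identity on $\Gamma$.
Keep only the first two lines of~\eqref{eq:round}, so that~\eqref{eq:R} still holds.
In place of~\eqref{eq:update}, at the end of round $3i+1$ add
$\kappa(Z+\sum_{\text{classes}}w_{i\pi(i)}R)$ to $V$ at the site $i$ only.
Here the weights are used as kernel entries, with zero for an absent edge.
The site is selected by a mask that moves one step every three rounds.
By~\eqref{eq:R}, a predecessor $i-\lambda$ is read as it was after round $3i-2\lambda$.
This is at least $3(i-\lambda)+1$, because $\lambda\ge1$.
By induction, $V^t(i)=v_i$ for $t\ge3i+1$.
After $O(n)=O(S)$ layers, we can therefore output $v_{i_+}-v_{i_-}=4^{-J}g$.
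\end{proof}

The multiple in (b) can be absorbed into the output vector $a$, so the two parts together give~\eqref{eq:intro}.
Extending the image costs no parameters, and a spatial size proportional to the depth also occurs in the CNNs of~\cite{zhou2020universality}.
The next theorem dispenses with the extension.
\begin{theorem}\label{thm:fixed}
Let $g\in\mathcal N(S,\Delta,M)$, and let $J$ be as in~\eqref{eq:J}.
There is $\widetilde f\in\mathcal C_d(L)$ such that
\begin{equation}
\|g-\widetilde f\|_{L^2(\Omega)}\le\eps,\qquad L\lesssim J^5\Big(\sqrt S+\frac S{d^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Take the graph of Lemma~\ref{lem:normal}, and set $B=H+3J+4$ and $B'=\lceil\log(d^2B)\rceil+6J+4$.
Both are $O(J)$.
Starting from $X=x$, repeat $B$ times
\begin{equation}
y\leftarrow1-\kappa\big(2^{B'}\sigma(\tfrac12-X)\big),\qquad X\leftarrow\sigma(2X-y),
\end{equation}
pushing $y$ on a stack each time.
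The factor $2^{B'}$ is obtained by repeated doubling, so this takes $O(J^2)$ layers.
It extracts the first $B$ binary digits of every pixel, unless one of the first $B$ iterates of some pixel under $t\mapsto2t \bmod 1$, counting the pixel itself, lies in $(\frac12-2^{-B'},\frac12)$.
This map preserves Lebesgue measure, so the exceptional set $E\subset\Omega$ has measure at most $d^2B2^{-B'}\le2^{-6J-4}$.

Evaluate the graph in fixed-point arithmetic, rounding the values and the moduli of the weights down to $\{0,2^{-B},\dots,1-2^{-B}\}$.
By Lemma~\ref{lem:normal}, every value has an error of at most $2^{-3J-2}$.
With array multipliers and ripple-carry adders, one node is computed by a Boolean circuit of size $O(B^2)$ and depth $O(B)$ with bounded degrees.
At the cost of a constant factor, we may use NOR gates and degrees at most two.
The whole circuit has $O(SJ^2)$ nodes and depth $O(J^2)$, and the logarithm of its size is $O(J)$.
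Two applications of Lemma~\ref{lem:boolean} bring the digits of the two outputs to the site $(0,0)$, least significant first, in $O(J^5(\sqrt S+S/d^2))$ layers.

Convert each output to a number by starting from $Y=0$ and repeating $B$ times: pop a letter $y$ and set $Y\leftarrow(Y+y)/2$.
Double both numbers $2J$ times and output their difference.
Outside $E$, the error is at most $2^{-J-1}$.
A popped value lies in $[0,1]$ for every input, so $|\widetilde f|\le4^J$ on all of $\Omega$, and also $|g|\le4^J$.
Thus the $L^2(E)$ norm of the error is at most $2\cdot4^J\cdot2^{-3J-2}=2^{-J-1}$, and the total error is at most $2^{-J}\le\eps$.
\end{proof}

Up to powers of $J$, the number of parameters is divided by $\min\{\sqrt S,d^2\}$.
The factor $d^2$ is a natural limit.
A function in $\mathcal C_d(L)$ is itself a DNN with $O(d^2L)$ edges, so a larger gain is possible only if the given DNN can also be replaced by a smaller DNN.

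\begin{remark}\label{rem:bits}
In Theorem~\ref{thm:main}(a), the weights and the wiring of $g$ are stored in $O(L)$ biases with $O(L)$ ternary digits each, or $O(SJ)$ digits in total.
The proof of Theorem~\ref{thm:lower} below shows that any encoding needs this order of digits.
High precision is therefore unavoidable, as in all results based on bit extraction; see~\cite{mao2026} for a discussion.
We claim no saving in storage or in arithmetic operations.
\end{remark}

\section{Lower bounds for CNNs with and without pooling}\label{sec:lower}
We prove here that the square root in Theorem~\ref{thm:main} cannot be improved.

An \emph{architecture} consists of $Q$ units arranged in $L$ nonempty layers, with one unit designated as the output.
Each unit applies either $\sigma$ or the identity to a linear combination of the pixels, the constant $1$, and units of earlier layers.
Each coefficient is either a fixed number or one of $P\ge1$ free real parameters, and a parameter may occur any number of times.
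Since $\max\{u,v\}=u+\sigma(v-u)$, this covers CNNs with arbitrary channels, strides, shortcuts, and average or max pooling.
The following count uses the standard method for VC-dimension bounds~\cite{bartlett1998,bartlett2019}; see~\cite{achour2022} for related $L^p$ lower bounds.

\begin{lemma}\label{lem:count}
Fix an architecture, and let $\mathcal M\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal M$ of its functions, after clipping to $[-R,R]$, differ pairwise by at least $\delta$ at one of $N$ given points. Then
\begin{equation}
\log\mathcal M\lesssim PL\log(2NQ)+P\log(2R/\delta).
\end{equation}
\item[(b)] Suppose that it approximates, within $\eps$ in $L^2(\Omega)$, each of $\mathcal M$ functions that are bounded by $R$ and pairwise at least $3\eps$ apart in $L^2(\Omega)$. Then
\begin{equation}
\log\mathcal M\lesssim PL\log\big(2QR\,\eps^{-1}\log\mathcal M\big).
\end{equation}
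\end{enumerate}
\end{lemma}
\begin{proof}
For $q\ge P$ polynomials of degree at most $L$ in $P$ variables, the vector recording which of them are positive takes at most $2(2eqL/P)^P$ values~\cite[Theorem~8.3]{anthony1999}.
It therefore takes at most $(12qL)^P$ values for every $q\ge1$.
Once the signs in the first $\ell-1$ layers are fixed at all $N$ points, the linear combinations in layer $\ell$ are polynomials of degree at most $\ell$ in the parameters.
Hence $\mathbb R^P$ splits into at most $(12NQL)^{PL}$ sets, on each of which the $N$ outputs are polynomials of degree at most $L$.
Comparing these outputs with the multiples of $\delta/2$ in $[-R,R]$ splits each set into at most $(72NRL/\delta)^P$ parts.
The $\mathcal M$ parameter vectors lie in different parts.
As $L\le Q$, this proves (a).

In (b), the approximants clipped to $[-R,R]$ are pairwise at least $\eps$ apart.
Any two of them differ by at least $\eps/2$ on a set of measure at least $3\eps^2/(16R^2)$.
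By a union bound, $N=\lceil11(R/\eps)^2\ln\mathcal M\rceil$ independent uniform points meet all these sets with positive probability.
Now apply (a).
\end{proof}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:J} and $J\le S$.
\begin{enumerate}
\item[(a)] If $\mathcal C_m(L)$ approximates every $g\in\mathcal N(S,\Delta,M)$ uniformly within $\eps$, then $L\gtrsim\sqrt{SJ}$, whatever $m$ is.
\item[(b)] If an architecture does so, then $P\big(L\log(SQ)+J\big)\gtrsim SJ$.
In particular, $P\gtrsim\sqrt{SJ/\log(SQ)}$ when $L\le P$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality $S\ge J\ge\Delta\log S+1$ implies $S\ge6$ and $\Delta\le S/2$.
Let $N=\lfloor S/6\rfloor$ and $\eta=3\eps NM^{1-\Delta}$, and consider
\begin{equation}
g_z(x)=M^{\Delta-2}\sum_{i=1}^Nz_i\,\sigma\Big(M[x]_{0,0}-M\frac{i-1}N\Big),\qquad z_i\in[0,M]\cap\eta\mathbb Z.
\end{equation}
The sum is nonnegative, so a chain of $\Delta-2$ edges of weight $M$ supplies the leading factor.
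The network has $3N+\Delta-2\le S$ edges, and so $g_z\in\mathcal N(S,\Delta,M)$.
If $z$ and $z'$ first differ at the index $i$, then $g_z$ and $g_{z'}$ differ by at least $M^{\Delta-1}\eta/N=3\eps$ at the constant image with value $i/N$.
Each $z_i$ has at least $M/\eta\ge2M^{\Delta-1}/\eps\ge2^{J/2}$ possible values.
The approximants thus form a family with $\log\mathcal M\gtrsim SJ$.
They are bounded by $4^J+1$ and differ pairwise by at least $\eps$ at one of $N$ points.

For (a), induction over the layers gives an absolute constant $C$ such that changing all parameters by at most $\delta$ within $[-4,4]$ changes the output by at most $C^L\delta$ on $\Omega$.
There are $O(L)$ parameters.
Dividing their range into cubes of side $\eps C^{-L}/2$ shows that $\log\mathcal M\lesssim L(L+J)$.
Since $J\le\sqrt{SJ}$, we obtain $L\gtrsim\sqrt{SJ}$.

The first claim of (b) follows from Lemma~\ref{lem:count}(a).
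If $L\le P$, it implies that either $P^2\log(SQ)\gtrsim SJ$ or $P\gtrsim S\ge\sqrt{SJ}$.
\end{proof}

Conversion in the opposite direction behaves very differently.
We see this by counting linear regions, as in~\cite{montufar2014}.
\begin{theorem}\label{thm:reverse}
Every function in $\mathcal C_m(L)$ is computed by a DNN with $O(L^3)$ edges.
For every $d$, there is $\widetilde f\in\mathcal C_d(L)$ with $L\lesssim d$ such that any DNN with uniform error less than $1/2$ has at least $d^3$ edges, whatever its depth and weights.
\end{theorem}
\begin{proof}
Only sites within distance $L$ of the corner affect the output, which gives the first claim.
Let $\phi$ be the $(d+1)$-fold iterate of $t\mapsto2\sigma(t)-4\sigma(t-\frac12)$.
It takes the value one at $2^d$ points of $[0,1]$, with a zero between any two of them.
Put $\widetilde f(x)=\min_{r,s}\phi([x]_{r,s})$.
To compute it, apply $\phi$ pointwise, then $X\leftarrow\min\{X,T_{0,-1}X\}$ and $X\leftarrow\min\{X,T_{-1,0}X\}$, each $d-1$ times.

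There are $2^{d^3}$ points where $\widetilde f=1$, and $\widetilde f$ vanishes somewhere on the segment between any two of them.
An approximating DNN is not affine on such a segment.
The inputs with a given set of active neurons form a convex set on which the DNN is affine.
These $2^{d^3}$ points therefore have distinct sets of active neurons.
So there are at least $d^3$ neurons with an incoming edge.
\end{proof}

\section{Approximation properties of classic CNNs, ResNet, and MgNet}\label{sec:approx}
The compression theorems improve known approximation results without any further analysis of the target functions.

\paragraph{Doubling of approximation exponents.}
In this paragraph, $d$ is fixed, constants may depend on $d$ and on the function class, and $\widetilde O$ hides powers of $\log(1/\eps)$.
\begin{corollary}\label{cor:double}
Let $\mathcal F$ be a uniformly bounded set of functions on $\Omega$, let $\gamma>0$, and let $2\le p\le\infty$.
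Suppose that, for all small $\eps$, every $f\in\mathcal F$ is within $\eps$ in $L^p(\Omega)$ of $\mathcal N(S,\Delta,M)$, where $S=\widetilde O(\eps^{-1/\gamma})$ and $\Delta\log M=\widetilde O(1)$.
Then every $f\in\mathcal F$ is within $\eps$ in $L^p(\Omega)$ of $\mathcal C_m(L)$, where
\begin{equation}
L,\ m=\widetilde O\big(\eps^{-1/(2\gamma)}\big).
\end{equation}
Suppose also that, for some $c>0$ and all small $\eps$, the set $\mathcal F$ contains $2^{c\eps^{-1/\gamma}}$ functions that are pairwise $\eps$ apart in $L^2(\Omega)$.
Then every architecture with accuracy $\eps$ on $\mathcal F$ satisfies $PL\log(Q/\eps)\gtrsim\eps^{-1/\gamma}$.
In particular, the exponent $2\gamma$ is then optimal for $\mathcal C_m(L)$.
\end{corollary}
\begin{proof}
Increase $S$ and $M$, if necessary, so that $M\ge S\ge\eps^{-1/\gamma}$.
Then $J=\widetilde O(1)$, and $J\le S$ for small $\eps$.
Apply the hypothesis and Theorem~\ref{thm:main}(a), each with accuracy $\eps/2$.
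The lower bound is Lemma~\ref{lem:count}(b).
For $\mathcal C_m(L)$, we may take $P\lesssim L$ and $Q\lesssim L^3$.
\end{proof}

Let $\bar x\in\mathbb R^{d^2}$ be the vector of pixels with $\frac12$ subtracted from each, and define
\begin{equation}
\mathbb D=\{\sigma(\omega\cdot\bar x+b):\ |\omega|=1,\ -d\le b\le1\}.
\end{equation}
Let $B_1(\mathbb D)$ be its closed symmetric convex hull in $L^2(\Omega)$, which is the unit ball of $\mathscr K_1(\mathbb D)$.
For fixed $d$, this is the usual ReLU variation space with an equivalent norm, because $\sigma(t+b)=\sigma(-t-b)+t+b$ and $\mathbb D$ spans the affine functions.
Our normalization makes the $L^2(\Omega)$ norms in $\mathbb D$ at most $\sqrt{13/12}$ in every dimension.

Put $\gamma=\frac12+\frac3{2d^2}$.
By~\cite{siegel2025}, every $f\in B_1(\mathbb D)$ is uniformly within $C_dN^{-\gamma}$ of a one-hidden-layer network with $N$ neurons and weights bounded in terms of $d$.
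By~\cite{siegelxu2024}, the $n$-th entropy number of $B_1(\mathbb D)$ in $L^2$ is of order $n^{-\gamma}$.
Theorem~\ref{thm:main}(a), with $S\lesssim N$ and $J\lesssim\log N$, therefore gives for large $L$ a function $\widetilde f\in\mathcal C_m(L)$ with $m\lesssim L$ and
\begin{equation}\label{eq:variation}
\|f-\widetilde f\|_{L^\infty(\Omega)}\le C_d\Big(\frac L{\sqrt{\log L}}\Big)^{-1-\frac3{d^2}}.
\end{equation}
The exponent is twice that of~\cite{he2022}, and Corollary~\ref{cor:double} shows that it is optimal.

For the spectral Barron ball of smoothness $s>0$, \cite[Theorem~2.1]{ma2026} gives uniform accuracy $\eps$ with $S=\widetilde O(\eps^{-2d^2/(d^2+2s)})$, depth $O(\log^2(1/\eps))$, and bounded weights.
CNNs thus attain the exponent $1+2s/d^2$.
The corollary applies in the same way to the DNN constructions for Korobov functions~\cite{montanelli2019}, piecewise smooth functions~\cite{petersen2018}, and compositions of smooth functions~\cite{schmidthieber2020}.

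\paragraph{CNNs versus DNNs on large images.}
Corollary~\ref{cor:double} compares a CNN with a given DNN of small depth.
The next theorem compares CNNs with all DNNs.
It uses the original grid, and its constants are again absolute.
\begin{theorem}\label{thm:barron}
Let $1/d\le\eps\le1/30$, and measure errors in $L^2(\Omega)$.
\begin{enumerate}
\item[(a)] Every $f\in B_1(\mathbb D)$ is within $\eps$ of $\mathcal C_d(L)$ with $L\lesssim(d/\eps)\log^5d$.
\item[(b)] Every architecture with accuracy $\eps$ on $B_1(\mathbb D)$ satisfies $PL\log(Qd)\gtrsim d^2/(\eps^2\log d)$.
For $\mathcal C_d(L)$, this forces $L\gtrsim d/(\eps\log d)$.
\item[(c)] There is $f\in B_1(\mathbb D)$ such that every DNN within $\eps$ of $f$ has at least $d^2/2$ edges.
\end{enumerate}
\end{theorem}
\begin{proof}
By Maurey's lemma~\cite[Lemma~1]{barron1993}, $f$ is within $2/\sqrt N$ of a convex combination of $N$ elements of $\pm\mathbb D$.
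For $N=\lceil16/\eps^2\rceil$, this combination belongs to $\mathcal N(S,2,S)$ with $S=N(d^2+2)\lesssim d^2/\eps^2\le d^4$.
Hence $J\lesssim\log d$ and $S/d^2\lesssim\sqrt S$.
Theorem~\ref{thm:fixed} with accuracy $\eps/2$ gives (a).

For $|\omega|=1$, the function $\frac12\omega\cdot\bar x$ lies in $B_1(\mathbb D)$.
Take all entries of $\omega$ equal to $1/d$.
A DNN with fewer than $d^2/2$ edges ignores at least half of the pixels.
The pixels are independent with variance $1/12$, so its error is at least $1/(2\sqrt{24})>1/10$.
This gives (c).

For (b), we use the Varshamov--Gilbert bound~\cite[Lemma~2.9]{tsybakov2009}: for $n\ge8$, there are at least $2^{n/8}$ sign vectors of length $n$ that differ pairwise in at least $n/8$ places.
Put $r=2\sqrt{\ln d}$ and $N=\lfloor(360r\eps)^{-2}\rfloor\le d^2/2$.

If $N=0$, then $\eps^2\log d\gtrsim1$.
The functions $\frac12\omega\cdot\bar x$ with $\omega\in\{\pm1/d\}^{d^2}$ contain a family with $\log\mathcal M\ge d^2/8$ and mutual distances at least $1/(2\sqrt{24})>3\eps$.

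If $N\ge1$, define
\begin{equation}
\psi(t)=2\int_0^r\big(\sigma(t-b)+\sigma(-t-b)\big)\,db=t^2-\sigma(|t|-r)^2.
\end{equation}
For $t=\omega\cdot\bar x$ with $|\omega|=1$, we have $\psi(t)\in4rB_1(\mathbb D)$ and $|t|\le d/2$.
By Hoeffding's inequality, the set where $|t|>r$ has measure at most $2e^{-2r^2}=2d^{-8}$.
Therefore $\|\psi(t)-t^2\|_{L^2}\le d^{-2}/2$.
Let $y$ consist of the last $k=\lfloor d^2/2\rfloor$ coordinates of $\bar x$.
For $A\in\{\pm k^{-1/2}\}^{N\times k}$, set
\begin{equation}
f_A=\frac1{8rN}\sum_{i=1}^N\left[\psi\Big(\frac{\bar x_i+(Ay)_i}{\sqrt2}\Big)-\psi\Big(\frac{\bar x_i-(Ay)_i}{\sqrt2}\Big)\right]\in B_1(\mathbb D).
\end{equation}
Then $4rf_A$ is within $d^{-2}/2$ of $N^{-1}\sum_i\bar x_i(Ay)_i$.
The products $\bar x_iy_j$ are orthogonal and have norm $1/12$.
Choose at least $2^{Nk/8}$ matrices with mutual Frobenius distances at least $\sqrt{N/2}$.
Since $d\ge30$ and $2N\le d^2$, any two of them satisfy
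\begin{equation}
\|f_A-f_{A'}\|_{L^2}\ge\frac1{4r}\Big(\frac1{12\sqrt{2N}}-\frac1{d^2}\Big)\ge\frac1{120r\sqrt N}\ge3\eps.
\end{equation}

In both cases, $d^2/(\eps^2\log d)\lesssim\log\mathcal M\le d^4$, and the functions are bounded by $d$.
Lemma~\ref{lem:count}(b) gives the first claim of (b).
For the second, we may assume $L\le d^2$, and then $P\lesssim L$ and $\log(Qd)\lesssim\log d$.
\end{proof}

At fixed accuracy, CNNs thus need about $d$ parameters on this class, and DNNs need at least $d^2/2$.

\paragraph{ResNet, pre-act ResNet, and MgNet.}
We take the versions of these networks~\cite{he2016deep,he2016identity,he2019mgnet} that are studied in~\cite{he2022}.
Their blocks are, respectively,
\begin{equation}\label{eq:blocks}
\begin{aligned}
u^\ell&=\sigma\big(R^\ell\ast u^{\ell-1}+B^\ell\ast\sigma(A^\ell\ast u^{\ell-1}+a^\ell\bm1)+e^\ell\bm1\big),\\
u^\ell&=R^\ell\ast u^{\ell-1}+\sigma\big(B^\ell\ast\sigma(A^\ell\ast u^{\ell-1}+a^\ell\bm1)+e^\ell\bm1\big),\\
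u^\ell&=R^\ell\ast u^{\ell-1}+\sigma\big(B^\ell\ast\sigma(\theta^\ell\ast u^0-A^\ell\ast u^{\ell-1}+a^\ell\bm1)+e^\ell\bm1\big).
\end{aligned}
\end{equation}
Here $u^0=E_mx$, the kernels $A^\ell,B^\ell,\theta^\ell$ are $3\times3$, and the $1\times1$ shortcuts $R^\ell$ are prescribed in advance.
We give $u^\ell$ exactly $c_0$ channels for $\ell\ge1$, and read the output as in~\eqref{eq:cnn}.
\begin{theorem}\label{thm:resnet}
For any prescribed shortcuts, Theorems~\ref{thm:main}, \ref{thm:fixed}, and~\ref{thm:barron}(a), and the upper bound of Corollary~\ref{cor:double}, hold for each network in~\eqref{eq:blocks}, with $L+1$ blocks, at most $2c_0$ inner channels, and no restriction on the size of the entries.
\end{theorem}
\begin{proof}
It suffices to reproduce the CNNs constructed above.
For ResNet, take $A^\ell$ to be the identity, $a^\ell=0$, $B^\ell=K^\ell-R^\ell$, and $e^\ell=b^\ell$.
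All states are nonnegative, so $u^\ell=f^\ell$.

For pre-act ResNet, append an identity layer to the CNN.
Put $Y^0=E_mx$ and $Y^\ell=K^\ell\ast\sigma(Y^{\ell-1})+b^\ell\bm1$, so that $Y^{L+1}=f^L$.
We maintain $u^\ell=Y^\ell+\gamma_\ell\bm1$ with scalars $\gamma_\ell$, starting from $\gamma_0=0$.
Choose $A^\ell,a^\ell$ so that the inner layer returns $\sigma(Y^{\ell-1})$ and $\sigma(-Y^{\ell-1})$.
Because $R^\ell$ is $1\times1$, the array $Y^\ell+\gamma_\ell\bm1-R^\ell\ast u^{\ell-1}$ is a convolution of these channels plus a constant in each channel.
This defines $B^\ell$ and $e^\ell$.
For large $\gamma_\ell$, the array is nonnegative for all $x\in\Omega$, so the outer $\sigma$ leaves it unchanged.
Our outputs are differences of two channels, so the final offset cancels.
MgNet reduces to this case when $\theta^\ell=0$ and the sign of $A^\ell$ is reversed.
\end{proof}

\section{Conclusion}\label{sec:concl}
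A deep ReLU CNN with $3\times3$ kernels and a constant number of channels can unpack the description of a much larger DNN onto its grid and then evaluate it.
For $J\le S$, the resulting count of $\sqrt{SJ}$ parameters is optimal up to a constant factor among such CNNs with bounded weights.
It remains optimal up to a logarithm when pooling and arbitrary real weights are allowed.
The doubling of approximation exponents is therefore a general property of CNNs, which does not depend on the structure of a particular function class.
On the ReLU variation space over large images, weight sharing gives a provable advantage over DNNs of every depth.

Some questions remain.
On the original grid, we have not optimized the factor $J^5$, our estimate is in $L^2$ only, and we have not shown that the term $S/d^2$ is necessary.
The constructions also use very deep networks with biases of high precision, and they do not address whether training can find such parameters.

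\end{document}
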